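# Masked Bayesian Neural Networks: Polynomial-Time Mixing at the Statistically Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A theory of Bayesian neural networks (BNNs) should establish two properties of the same posterior: that it is statistically optimal, and that it can be sampled. We prove both for a masked BNN with one hidden layer, in any fixed input dimension $d$. The posterior concentrates adaptively at the near minimax rate $n^{-\beta/(2\beta+d)}\log^2 n$ on Hölder classes and on the variation class of the network. It uses only $O(n^{d/(2\beta+d)}\log^3 n)$ active nodes, and it can be sampled in total variation in polynomial time. The main step is a mixing theorem for the birth–death Metropolis–Hastings algorithm started from the prior. For any dictionary of nodes and any response vector, this chain mixes rapidly once the prior width exceeds an effective dimension by a squared logarithmic factor. Unless NP = RP, this general criterion is sharp up to that factor and fails when the masks are removed.

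## 1. Introduction

The statistical theory of BNNs is well developed. Near minimax posterior concentration is known for edge-sparse networks (Polson & Ročková, 2018) and for dense networks (Kong & Kim, 2025; Castillo & Egels, 2025). Kong et al. (2023) attach a binary mask to every node and call the result the masked BNN (mBNN). They prove adaptive concentration, and they propose a Metropolis–Hastings (MH) algorithm that searches over architectures by births and deaths of nodes. Their aim is a posterior that is both optimal and computable. The evidence for computability is experimental.

Published sampling guarantees concern much wider networks. McDonald & Barron (2024) reduce posterior sampling to log-concave sampling. At constant temperature they need at least order $n^2$ parameters, and they report that they could not combine this result with risk control. Tiwary et al. (2026) prove a logarithmic Sobolev inequality for classification networks with one hidden layer and width at least of order $n^2$. The statistically optimal width is only $n^{d/(2\beta+d)}$. At this width a single node can change the log-likelihood by a power of $n$, so the nodes interact strongly.

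In this paper, we show that births and deaths nevertheless mix in polynomial time at the optimal width, up to logarithmic factors. The reason is redundancy. If the network has slightly more nodes than it needs, the other output weights can compensate for any one node. After the output weights are integrated out, the interaction between nodes is therefore positive semidefinite up to a small error.

The contributions are as follows.

- We prove a mixing theorem for birth–death MH over an arbitrary dictionary (Theorem 5.1). It needs no incoherence between nodes, no correctly specified model, and no data-dependent initialization.
- We construct an mBNN with learned hidden weights whose posterior is adaptively near minimax (Theorem 4.1) and can be sampled in total variation in polynomial time (Theorem 5.2). We know of no published BNN result that gives both.
- We show that, for general dictionaries, sampling is NP-hard if either the redundancy or the masking is removed (Theorem 6.1).

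## 2. Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm of a matrix. The unit ball of $\mathbb R^d$ is $\mathbb B^d$, and the unit sphere of $\mathbb R^{d+1}$ is $\mathbb S^d$. The truncation of $f$ to $[-F,F]$ is $f_{[-F,F]}$. Total variation distance is $d_{\rm TV}$.

For a finite multiset $\gamma$, its size is $|\gamma|$, and $\gamma\pm w$ is obtained by adding or removing one copy of $w$. These multisets are the *neighbors* of $\gamma$. Sums over $\gamma$ count multiplicities, and $\sum_{w\ne z}$ runs over ordered pairs of distinct members.

### 2.2 Data generating process

The data $\mathcal D^{(n)}$ consist of $n$ independent pairs
$$X_i\sim \mathrm P_X,\qquad Y_i\mid X_i\sim N(f_0(X_i),1),\tag{1}$$
where $\mathrm P_X$ has a bounded density on $\mathbb B^d$ and $\|f_0\|_\infty\le F$. Let $y=(Y_1,\dots,Y_n)^\top$.

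Fix an integer $k\ge1$. The node with hidden weight $w\in\mathbb S^d$ computes
$$\varphi_w(x)=\max(w^\top\tilde x,0)^k,\qquad \tilde x=(x,1)/\sqrt2 .$$
The case $k=1$ is the ReLU.

Put $\beta_*=(d+2k+1)/2$. For $0<\beta<\beta_*$, let $\mathcal F^\beta$ consist of the restrictions to $\mathbb B^d$ of functions on $\mathbb R^d$ with finite $\beta$-Hölder norm. Let $\mathcal F^{\beta_*}$ be the *variation class*, which consists of the functions $\int\varphi_w\,d\mu(w)$ with $\mu$ a finite signed measure on $\mathbb S^d$.

## 3. Masked Bayesian Neural Network

### 3.1 Masked network

The network has $p=n^2$ available nodes and output
$$f(x)=\sum_{j=1}^p M_j\,a_j\,\varphi_{w_j}(x),\qquad M_j\in\{0,1\}.$$
Its width is $s=\sum_jM_j$. The multiset of active hidden weights is denoted by $\gamma$. Inactive nodes never need to be stored.

### 3.2 Prior and posterior distribution

Let $\mathcal J$ be the set of powers of two in $[1,n/\log^3n]$. For $J\in\mathcal J$, define
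$$m_J=J\log^3n,\qquad \tau_J^2=\frac{J^{(2k+1)/d}}{n\log^3n}.$$
The prior is
$$\Pi(J)\propto e^{-m_J},\qquad \Pi(s\mid J)\propto \frac{m_J^s}{s!}\quad(0\le s\le p).\tag{2}$$
Given $J$ and $s$, the active set is uniform among the subsets of size $s$. Independently, $a_j\sim N(0,\tau_J^2)$ and $w_j\sim\nu$, where $\nu$ is uniform on $\mathbb S^d$. The prior does not depend on $\beta$. The posterior $\Pi(\cdot\mid\mathcal D^{(n)})$ uses the ordinary Gaussian likelihood, without tempering.

Fix $J$, and write $m=m_J$ and $v_w=\tau_J(\varphi_w(X_i))_{i\le n}\in\mathbb R^n$. Let $\pi_0$ be the prior law of $\gamma$: its size is Poisson$(m)$ conditioned to be at most $p$, and its members are independent draws from $\nu$. Integrating out the output weights gives the posterior of $\gamma$ given $J$:
$$\pi(d\gamma)\propto \det(H_\gamma)^{-1/2}\exp\Big(-\tfrac12y^\top H_\gamma^{-1}y\Big)\,\pi_0(d\gamma),\qquad H_\gamma=I+\sum_{w\in\gamma}v_wv_w^\top.\tag{3}$$
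Given $\gamma$, the active output weights have an explicit Gaussian posterior.

### 3.3 Comparison with the original mBNN

Kong et al. (2023) use deep networks, heavy-tailed weights, and a width prior proportional to $\exp(-(\lambda\log n)^5s^2)$. That prior makes every additional node expensive. Prior (2) penalizes the resolution $J$ instead. It then supplies $\log^3n$ nodes for each of the $J$ degrees of freedom. The extra nodes cost only a logarithmic factor in the rate, and they provide the redundancy used in the mixing proof.

## 4. Theoretical optimalities

**Theorem 4.1 (Posterior concentration and sparsity).** *Suppose that $f_0\in\mathcal F^\beta$ for some $0<\beta\le\beta_*$, and let $\varepsilon_n=n^{-\beta/(2\beta+d)}\log^2n$. There is a constant $C$ such that, in probability under (1),*
$$\Pi\Big(\|f_{[-F,F]}-f_0\|_{L^2(\mathrm P_X)}\le C\varepsilon_n,\ \ s\le20\,n^{d/(2\beta+d)}\log^3n\ \Big|\ \mathcal D^{(n)}\Big)\to1 .$$

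**Comparison with other works.** For Hölder functions, the rate is minimax up to the logarithmic factor (Stone, 1982). Any prescribed bounded range of smoothness is covered by taking $k$ large. In particular, $k\ge(d-1)/2$ covers the range $\beta<d$ of Kong et al. (2023).

For the ReLU variation class, the squared rate is $n^{-(d+3)/(2d+3)}$ up to logarithms. Parhi & Nowak (2023) show that this exponent is minimax and that linear estimators, including kernel methods, cannot attain it.

The proof of Theorem 4.1 uses the usual prior mass and entropy argument (Ghosal & van der Vaart, 2007). Its role is to show that the posterior sampled in the next section is statistically optimal.

## 5. Posterior inference

### 5.1 MCMC algorithm

The algorithm applies to a general *dictionary*: a probability space $(\mathcal W,\nu)$ with a bounded measurable map $w\mapsto v_w\in\mathbb R^n$. Given $y\in\mathbb R^n$, $m\ge1$ and $p\in\mathbb N$, define $\pi$ by (3). Adding a node $w$ to $\gamma$ multiplies the marginal likelihood by
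$$R(\gamma,w)=(1+v_w^\top H_\gamma^{-1}v_w)^{-1/2}\exp\left(\frac{(v_w^\top H_\gamma^{-1}y)^2}{2(1+v_w^\top H_\gamma^{-1}v_w)}\right).$$

> **Algorithm 1.** Draw $\gamma\sim\pi_0$. At each iteration, set $s=|\gamma|$ and do one of the following.
>
> 1. *Birth*, with probability $1/4$. If $s<p$, draw $w\sim\nu$ and add it with probability $\min\{1,\,mR(\gamma,w)/(s+1)\}$.
> 2. *Death*, with probability $1/4$. If $s>0$, choose $w\in\gamma$ uniformly and remove it with probability $\min\{1,\,s/(mR(\gamma-w,w))\}$.
> 3. With probability $1/2$, leave $\gamma$ unchanged.

This is a lazy version of the sampler of Geyer & Møller (1994). In the terms of Kong et al. (2023), it flips one uniformly selected mask, with the inactive weights refreshed from the prior. Integrating out the output weights in neural network MCMC goes back at least to Müller & Ríos Insua (1998). We denote the transition kernel by $P$.

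### 5.2 Mixing time for a general dictionary

Define
$$H_*=I+m\int v_wv_w^\top\,\nu(dw),\qquad \ell_*=\sup_w v_w^\top H_*^{-1}v_w,\qquad \kappa=\inf_w\nu\{z:|v_z-v_w|\,|y|\le1\}.$$
Here $\ell_*$ is the largest ridge leverage of a node. The product $m\ell_*$ is the uniform version of the effective dimension used in the study of random features (Bach, 2017). The number $\kappa$ bounds from below the chance that a proposal lands near any prescribed node.

**Theorem 5.1 (Rapid mixing of births and deaths).** *There is a universal constant $C_0$ with the following property. Suppose that, for some $K>0$,*

- **(C1)** $\max\{p,\ \|H_*\|,\ 1/\kappa\}\le e^K$,
- **(C2)** $\ell_*\le 1/(C_0K^2)$,
- **(C3)** $p\ge C_0(m+|y|^2+nK^2)$.

*Then*
$$d_{\rm TV}(\pi_0P^N,\pi)\le e^{-K^2}\qquad\text{for every integer }N\ge e^{6K}.$$

When the quantities in (C1) are polynomial in $n$, one takes $K\asymp\log n$. Condition (C3) asks that enough inactive nodes be available. The substantive condition is (C2), which says that the prior width $m$ exceeds the effective dimension $m\ell_*$ by a factor of order $K^2$.

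**Idea of the proof.** At a typical configuration, the interaction matrix of the active nodes is a Gram matrix plus an error with row sums $O(K^2\ell_*)$. A Bochner inequality therefore holds for functions supported on typical configurations. This is not yet a mixing bound, because two typical regions might be separated by a bottleneck.

We exclude bottlenecks by deforming the prior continuously into a slightly modified posterior. If the spectral gap fell from $1$ to below $1/2$, it would equal $1/2$ somewhere along the way. We show that an approximate eigenfunction with that eigenvalue must be concentrated on typical configurations, where the Bochner inequality forbids it. Finally, a chain started from the prior is very unlikely to notice the modification.

**Comparison with other works.** The Bochner method for birth–death processes is due to Kondratiev & Lytvynov (2005) and Boudou et al. (2006). Kondratiev et al. (2013) show that positive definiteness can replace weakness of the interaction; see Göbel et al. (2026) for recent developments. Their positivity hypotheses hold at every configuration, whereas (3) has a many-body interaction for which we obtain such a bound only at typical configurations.

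For Bayesian variable selection, the mixing theorem of Yang et al. (2016) uses conditions that give selection consistency. The sampler of Kumar et al. (2026) treats Gaussian designs. In Theorem 5.1 the nodes may be arbitrarily collinear, and the posterior may be spread over exponentially many architectures.

### 5.3 Sampling the adaptive posterior

Call a data set with inputs in $\mathbb B^d$ *$B$-regular* if $|y|^2\le n^{3/2}$ and
$$\#\{i:|w^\top\tilde X_i|\le J^{-1/d}\}\le BnJ^{-1/d}\qquad\text{for all }w\in\mathbb S^d,\ J\in\mathcal J.\tag{4}$$
We count real arithmetic operations, evaluations of elementary functions, and draws of uniform or Gaussian variables at unit cost.

**Theorem 5.2 (Polynomial-time inference for the mBNN).** *Fix $d,k,B$ and an integer $A\ge1$. The following hold for all sufficiently large $n$ and every $B$-regular data set.*

*(a) For every $J\in\mathcal J$, after $n^{6(d+2k+2)}$ iterations, Algorithm 1 is within $e^{-\log^2n}$ of the posterior (3) in total variation.*

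*(b) An algorithm using $n^{C(d+k+A)}$ operations, with $C$ universal, returns a network whose law is within $n^{-A}$ of the full posterior $\Pi(\cdot\mid\mathcal D^{(n)})$ in total variation.*

*Under (1), there is a constant $B$ for which the data are $B$-regular with probability tending to one.*

The output of the algorithm therefore satisfies Theorem 4.1. It also reproduces the posterior probability of every event, including credible sets and predictive intervals, up to error $n^{-A}$.

## 6. Necessity of redundancy and masking

Kong et al. (2023) give experimental evidence that masking helps statistically. The next theorem shows that it can also matter computationally. It concerns dictionaries of at most $n$ vectors, with $\nu$ uniform, rational inputs of polynomial size, and $K=O(\log n)$.

**Theorem 6.1 (Hardness).** *Unless NP = RP, no polynomial-time randomized algorithm samples either of the following within total variation distance $1/4$.*

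*(a) The posterior $\pi$, for all instances satisfying (C1), (C3) and $\ell_*\le C_1$, where $C_1$ is a suitable universal constant.*

*(b) The fixed-width posterior $\pi(\,\cdot\mid|\gamma|=m)$, for all instances with integer $m$ satisfying (C1)–(C3).*

Thus the worst-case threshold for the leverage lies between order $\log^{-2}n$ and order one. Part (b) shows that the freedom to change the width is essential in Theorem 5.1. Both parts concern general dictionaries, rather than the particular spherical prior of Section 3.

## 7. Discussion

We have shown that a logarithmic surplus of nodes makes an adaptively optimal BNN posterior computable in polynomial time. The results have three limitations.

- They concern one hidden layer and Gaussian noise of known variance. They give no mixing bound for the deep, heavy-tailed model of Kong et al. (2023).
- The exponent of the running time is large and grows linearly with $d$. We have not optimized it.
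- The mixing bound is for initialization from the prior, rather than from every state.

The continuous-time process in the proof has spectral gap at least $1/2$ in every dimension. The dependence of the exponent on $d$ comes from proposing new nodes blindly. This suggests that data-driven birth proposals are the natural route to a faster sampler.

## A. Proofs for Main Theorems

### A.1 Additional notations

In Sections A.1–A.3 we assume (C1)–(C3). The letter $C$ denotes universal constants that do not depend on $C_0$, and $C_0$ is taken sufficiently large. Set
$$\theta=C_0K^2,\qquad \epsilon=128/\theta,\qquad \Lambda=e^{3K},\qquad D=2n+|y|^2 .$$
The assumptions give $n\theta\le p\le e^K$ and $K\ge\log C_0$. In particular, $K$ is large.

**The modified posterior.** Let $\psi_w=H_*^{-1/2}v_w$, so that $|\psi_w|^2\le1/\theta$. Let $\lambda_1(\gamma)\le\dots\le\lambda_n(\gamma)$ be the eigenvalues of
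$$\hat H_\gamma=H_*^{-1/2}H_\gamma H_*^{-1/2}=H_*^{-1}+\sum_{w\in\gamma}\psi_w\psi_w^\top .$$
Let $\omega(x)=\log x$ for $x\ge1/128$, and extend $\omega$ to $[0,1/128]$ by its tangent line. Then $\omega$ is increasing and $128$-Lipschitz, and $\omega\ge\log$. For $t\in[0,1]$, define
$$E(\gamma)=\tfrac12y^\top H_\gamma^{-1}y+\tfrac12\sum_i\omega(\lambda_i(\gamma)),\qquad \pi_t(d\gamma)\propto e^{-tE(\gamma)}\pi_0(d\gamma).$$
We write $\mathbb E$ for expectation under $\pi_t$. Norms and inner products of functions of $\gamma$ are those of $L^2(\pi_t)$. Suppressing $t$, put
$$r(\gamma,w)=e^{tE(\gamma)-tE(\gamma+w)},\qquad u_w=\sqrt t\,v_w^\top H_\gamma^{-1}y,\qquad G_{wz}=v_w^\top H_\gamma^{-1}v_z,\qquad U(\gamma)=\sup_{w\in\mathcal W}|u_w|.$$
Comparing the terms of sizes $s$ and $s+1$ in the definition of $\pi_t$ gives, for nonnegative or integrable $F$,
$$\mathbb E\sum_{w\in\gamma}F(\gamma-w,w)=\mathbb E\Big[1_{\{|\gamma|<p\}}\,m\int r(\gamma,w)F(\gamma,w)\,\nu(dw)\Big].\tag{A.1}$$

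**Generators.** A birth–death generator with bounded nonnegative coefficients $b,c$ is an operator
$$\mathcal Lg(\gamma)=1_{\{|\gamma|<p\}}\,m\int b(\gamma,w)\,[g(\gamma+w)-g(\gamma)]\,\nu(dw)+\sum_{w\in\gamma}c(\gamma,w)\,[g(\gamma-w)-g(\gamma)].\tag{A.2}$$
Let $L=L_t$ be the generator with
$$b(\gamma,w)=\min\{r(\gamma,w),\Lambda\},\qquad c(\gamma,w)=\min\{1,\Lambda/r(\gamma-w,w)\}.$$
By (A.1), $L$ is self-adjoint, with Dirichlet form
$$\mathcal E_t(g)=-\langle g,Lg\rangle=\mathbb E\sum_{w\in\gamma}c(\gamma,w)\,[g(\gamma)-g(\gamma-w)]^2 .$$
Its total jump rate $T(\gamma)$ is at most $p+m\Lambda\le e^{4K}$. We write $L=\mathcal A-T$. The operator $\mathcal A$ is self-adjoint, has a nonnegative kernel, and has norm at most $e^{4K}$.

The set of typical configurations is
$$\mathcal G=\{|\gamma|<p,\ \ \lambda_1\ge1/64,\ \ U\le\sqrt{5K}+1\}.$$

### A.2 Auxiliary lemmas

Call $w\in\gamma$ *heavy* if $r(\gamma-w,w)>e$, and *light* otherwise. All lemmas hold for every $t\in[0,1]$.

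**Lemma A.1.**

*(a) $\frac12\exp\big(u_w^2/(2+2G_{ww})\big)\le r(\gamma,w)\le\exp(u_w^2/2)$. In particular, $r\ge1/2$.*

*(b) Every configuration has at most $D$ heavy nodes.*

*(c) If $\lambda_1(\gamma)\ge1/128$, then $|G_{wz}|\le\epsilon$ for all $w,z\in\mathcal W$, and $\sum_{z\in\gamma}G_{wz}^2\le\epsilon$. Moreover, every neighbor $\gamma'$ satisfies $|U(\gamma')-U(\gamma)|\le2\epsilon\,U(\gamma)$.*

*(d) $\sup E-\inf E\le p/4$.*

*Proof.* A birth decreases no $\lambda_i$ and increases their sum by at most $1/\theta$. It therefore increases $\frac12\sum_i\omega(\lambda_i)$ by an amount in $[0,64/\theta]$. By the Sherman–Morrison formula, it decreases $t\,y^\top H_\gamma^{-1}y$ by $u_w^2/(1+G_{ww})$. This gives (a). It also gives $\sup E-\inf E\le|y|^2/2+64p/\theta$, which proves (d).

For a sub-multiset $S$ of $\gamma$, the Woodbury and determinant identities read
$$t\,y^\top(H_{\gamma-S}^{-1}-H_\gamma^{-1})y=u_S^\top(I-G_{SS})^{-1}u_S,\qquad \frac{\det H_{\gamma-S}}{\det H_\gamma}=\det(I-G_{SS}),\tag{A.3}$$
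with $u$ and $G$ evaluated at $\gamma$. Thus $\log r(\gamma-w,w)\le u_w^2/(2-2G_{ww})$. A heavy node must have $G_{ww}>1/2$ or $u_w^2>1$. Since $\sum_{z\in\gamma}v_zv_z^\top\preceq H_\gamma$,
$$\sum_{z\in\gamma}G_{zz}\le n,\qquad \sum_{z\in\gamma}u_z^2\le|y|^2,\qquad \sum_{z\in\gamma}G_{wz}^2\le G_{ww}.$$
The first two bounds prove (b). Part (c) follows from the third bound, the identity $G_{wz}=\psi_w^\top\hat H_\gamma^{-1}\psi_z$, and
$$u_z(\gamma\pm w)=u_z\mp\frac{G_{zw}u_w}{1\pm G_{ww}}.\qquad\square$$

The next lemma shows that the dynamics preserve redundancy. It adapts the trace exponential method of Ahlswede & Winter (2002). For $1\le j\le n$, let
$$\Phi_j(\gamma)=\sum_{i_1<\dots<i_j}e^{-\theta(\lambda_{i_1}+\dots+\lambda_{i_j})}\le n^j .$$

**Lemma A.2.** *If a generator (A.2) has $b\ge1/2$ and $c\le2$, then*
$$\mathcal L\Phi_j\le-\frac{\theta j}8\Phi_j+\theta j\,n^j\big(e^{-\theta j/32}+1_{\{|\gamma|=p\}}\big).$$

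*Proof.* For a symmetric matrix $X$, let $X^{[j]}$ be its $j$th additive compound, acting on the $j$th exterior power of $\mathbb R^n$. It is symmetric and linear in $X$. Its eigenvalues are the sums of $j$ eigenvalues of $X$ with distinct indices. Put
$$Q=\hat H_\gamma^{[j]},\qquad Q_0=(H_*^{-1})^{[j]},\qquad X_w=(\psi_w\psi_w^\top)^{[j]}.$$
Then $\Phi_j=\operatorname{tr}e^{-\theta Q}$. Because $\psi_w\psi_w^\top$ has rank at most one, $0\preceq\theta X_w\preceq I$. Also
$$m\int X_w\,\nu(dw)=jI-Q_0,\qquad \sum_{w\in\gamma}X_w=Q-Q_0,\qquad Q_0\succeq0 .$$

On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ therefore gives
$$\Phi_j(\gamma+w)-\Phi_j(\gamma)\le-\tfrac\theta2\operatorname{tr}(e^{-\theta Q}X_w),\qquad \Phi_j(\gamma-w)-\Phi_j(\gamma)\le2\theta\operatorname{tr}(e^{-\theta Q}X_w).$$
Summing over the possible jumps,
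$$\mathcal L\Phi_j\le\theta\operatorname{tr}\big[e^{-\theta Q}(4Q-\tfrac j4I)\big]+\tfrac{\theta j}4\,\Phi_j\,1_{\{|\gamma|=p\}} .$$
For each of the at most $n^j$ eigenvalues $x$ of $Q$,
$$\theta(4x-\tfrac j4)e^{-\theta x}=-\tfrac{\theta j}8e^{-\theta x}+4\theta(x-\tfrac j{32})e^{-\theta x}\le-\tfrac{\theta j}8e^{-\theta x}+\tfrac4e\,e^{-\theta j/32}.$$
The lemma follows. $\square$

Next we show that approximate eigenfunctions decay geometrically in regions where the jump rate is large. This is a discrete estimate in the spirit of Agmon (1982).

**Lemma A.3.** *Let $\alpha\in[0,1/2]$, $g\in L^2(\pi_t)$ and $\eta=\|Lg+\alpha g\|$. Write $\mathcal N(S)=\|\sqrt T\,g1_S\|$. Suppose that $S,S'\subset\{T\ge p/4\}$, and that every neighbor of a point of $S$ lies in $S'\cup Z$. Then*
$$\mathcal N(S)\le\tfrac12\mathcal N(S')+2e^{4K}\|g1_Z\|+2\eta .$$

*Proof.* Pair the identity $(T-\alpha)g=\mathcal Ag-(Lg+\alpha g)$ with $g1_S$. Put $F=|g|1_S$ and $F'=|g|1_{S'}$. Since $T\ge1$ on $S$,
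$$\tfrac12\mathcal N(S)^2\le\langle F,\mathcal AF'\rangle+\big(e^{4K}\|g1_Z\|+\eta\big)\mathcal N(S).\tag{A.4}$$
By (A.1),
$$\langle F,\mathcal AF'\rangle=\mathbb E\sum_{w\in\gamma}c(\gamma,w)\big[F(\gamma)F'(\gamma-w)+F'(\gamma)F(\gamma-w)\big].$$

Consider the first product. By Cauchy–Schwarz and (A.1), the light nodes contribute at most
$$\|\sqrt TF\|\Big(\mathbb E\sum_{w\text{ light}}F'(\gamma-w)^2\Big)^{1/2}\le\sqrt{em}\,\|\sqrt TF\|\,\|F'\|.$$
By Lemma A.1(b), the heavy nodes contribute at most
$$\sqrt D\,\|F\|\Big(\mathbb E\sum_{w\in\gamma}c(\gamma,w)F'(\gamma-w)^2\Big)^{1/2}\le\sqrt D\,\|F\|\,\|\sqrt TF'\|.$$
The second product is treated symmetrically. Using $T\ge p/4$ on $S\cup S'$ and then (C3),
$$\langle F,\mathcal AF'\rangle\le\frac{4(\sqrt{em}+\sqrt D)}{\sqrt p}\,\mathcal N(S)\mathcal N(S')\le\tfrac14\mathcal N(S)\mathcal N(S').$$
Substitute this bound into (A.4). $\square$

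**Lemma A.4.**

*(a) $\pi_t(|\gamma|=p)\le e^{-p/2}$, and $\mathbb E\Phi_j\le16n^je^{-\theta j/32}$ for $1\le j\le n$.*

*(b) There is $\eta_0>0$ such that $\|g\|=1$ and $\|Lg+g/2\|\le\eta_0$ imply $\|g1_{\mathcal G^c}\|\le e^{-5K}$.*

*Proof.* Let $\|g\|=1$, $\alpha\in\{0,1/2\}$ and $\eta=\|Lg+\alpha g\|\le1$. For every set $S$ we have $\mathcal N(S)\le e^{2K}$. We treat the three conditions defining $\mathcal G$ in turn.

*Width.* Light nodes die at rate one. Hence $T\ge|\gamma|-D\ge p/4$ whenever $|\gamma|\ge p/2$. Apply Lemma A.3 successively to the sets $\{|\gamma|\ge i\}$ for $\lceil p/2\rceil\le i\le p$, with $Z$ empty. This gives
$$\|g1_{\{|\gamma|=p\}}\|\le2^{-\lfloor p/2\rfloor}e^{2K}+4\eta\le e^{-p/4}+4\eta .\tag{A.5}$$
Taking $g=1$ and $\alpha=0$ proves the first bound in (a). The second follows from $\mathbb EL\Phi_j=0$, Lemma A.2 and $p\ge n\theta$.

*Redundancy.* From now on $\alpha=1/2$, and constants in $O(\eta)$ may depend on all the parameters. The pointwise inequality $L(g^2)\ge2gLg$ and reversibility give
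$$\mathbb E[g^2L\Phi_1]=\mathbb E[\Phi_1L(g^2)]\ge-\mathbb E[g^2\Phi_1]-2n\eta .$$
Combining this with Lemma A.2 and (A.5),
$$(\theta/8-1)\,\mathbb E[g^2\Phi_1]\le2\theta ne^{-\theta/32}+O(\eta).$$
On $\{\lambda_1<1/64\}$ we have $\Phi_1\ge e^{-\theta/64}$. Let $Z=\{|\gamma|=p\}\cup\{\lambda_1<1/64\}$. For small $\eta$ we obtain
$$\|g1_Z\|^2\le e^{-p/2}+32ne^{-\theta/64}+O(\eta)\le e^{-20K}.\tag{A.6}$$

*Size of $U$.* Let $i_*=\lceil12K\rceil$, and set
$$S_i=\{U>\sqrt{5K}+i/i_*\}\setminus Z,\qquad 0\le i\le i_* .$$
If $\gamma\in S_0$, some $w$ has $|u_w|>\sqrt{5K}$. Since $|u_z-u_w|\le|v_z-v_w|\,|y|$, a set of nodes $z$ of $\nu$-measure at least $\kappa$ has $|u_z|\ge\sqrt{5K}-1$. By Lemma A.1(a,c), these nodes satisfy $r(\gamma,z)\ge e^{2K}$. Therefore $T\ge m\kappa e^{2K}\ge p$ on $S_0$.

We also have $2\epsilon(\sqrt{5K}+1)\le1/i_*$. By Lemma A.1(c), every neighbor of a point of $S_{i+1}$ lies in $S_i\cup Z$. Iterating Lemma A.3 and using (A.6),
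$$\|g1_{S_{i_*}}\|\le2^{-i_*}e^{2K}+4e^{4K}e^{-10K}+4\eta\le5e^{-6K}+4\eta .$$
Since $\mathcal G^c=Z\cup S_{i_*}$, this proves (b). $\square$

The last lemma is the local Bochner inequality. Formula (A.7) is a form of the identity of Kondratiev & Lytvynov (2005) and Boudou et al. (2006), which we derive for completeness.

**Lemma A.5.** *If $g\in L^2(\pi_t)$ vanishes outside $\mathcal G$, then $\|Lg\|^2\ge\frac34\mathcal E_t(g)$. If $t=0$, then $\|Lg\|^2\ge\mathcal E_0(g)$ for all $g\in L^2(\pi_0)$.*

*Proof.* Let $L^\circ$ be the generator with $b=r$ and $c=1$. It is bounded by Lemma A.1(d). For distinct members $w,z$ of $\gamma$, define
$$\delta_w=g(\gamma)-g(\gamma-w),\qquad h_{wz}=g(\gamma)-g(\gamma-w)-g(\gamma-z)+g(\gamma-w-z),$$
$$\log(1+a_{wz})=t\,[E(\gamma)-E(\gamma-w)-E(\gamma-z)+E(\gamma-w-z)].$$
Write $L^\circ g=\mathsf B-\mathsf D$, where $\mathsf B$ is the birth term and $\mathsf D=\sum_w\delta_w$. Then
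$$\mathbb E\,\mathsf D^2=\mathbb E\Big[\sum_w\delta_w^2+\sum_{w\ne z}\delta_w\delta_z\Big].$$
Applying (A.1) once and twice, respectively, gives
$$\mathbb E\,\mathsf{BD}=\mathbb E\sum_{w\ne z}\delta_z(\delta_w-h_{wz}),$$
$$\mathbb E\,\mathsf B^2\ge\mathbb E\big[\mathsf B^21_{\{|\gamma|\le p-2\}}\big]=\mathbb E\sum_{w\ne z}(1+a_{wz})(\delta_w-h_{wz})(\delta_z-h_{wz}).$$
Combining the three relations and symmetrizing in $w,z$,
$$\|L^\circ g\|^2\ge\mathbb E\Big[\sum_w\delta_w^2+\sum_{w\ne z}\big\{h_{wz}^2+a_{wz}(\delta_w-h_{wz})(\delta_z-h_{wz})\big\}\Big].\tag{A.7}$$
For $t=0$ we have $L=L^\circ$ and $a_{wz}=0$. This proves the second assertion.

Now suppose that $g$ vanishes outside $\mathcal G$. Only configurations within two steps of $\mathcal G$ contribute to (A.7). Each step changes $\lambda_1$ by at most $1/\theta$. By Lemma A.1(c), these configurations satisfy $\lambda_1\ge1/64-2/\theta$ and $U^2\le6K$.

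This has two consequences. First, $r\le\Lambda$ on every edge touching $\mathcal G$, so that $Lg=L^\circ g$ and $\mathcal E_t(g)=\mathbb E\sum_w\delta_w^2$. Second, the four configurations in the definition of $a_{wz}$ all have $\lambda_1\ge1/128$, so $\omega$ may be replaced by $\log$.

For $w,z\in\gamma$, including $w=z$, put
$$\bar u_w=\frac{u_w}{\sqrt{1-G_{ww}}},\qquad \rho_{wz}=\frac{G_{wz}}{\sqrt{(1-G_{ww})(1-G_{zz})}} .$$
The matrix $(\rho_{wz})$ is positive semidefinite. Lemma A.1(c) gives
$$\bar u_w^2\le12K,\qquad |\rho_{wz}|\le2\epsilon,\qquad \sum_{z\in\gamma}\rho_{wz}^2\le4\epsilon .\tag{A.8}$$
For a pair $w\ne z$, drop the subscripts on $a,h,\rho$. By (A.3),
$$\log(1+a)=\frac{2\rho\,\bar u_w\bar u_z+\rho^2(\bar u_w^2+\bar u_z^2)}{2(1-\rho^2)}+\frac t2\log(1-\rho^2).$$
Hence $|a|\le CK|\rho|\le1/2$ and $|a-\rho\,\bar u_w\bar u_z|\le CK^2\rho^2$. Minimizing over $h$,
$$\begin{aligned}h^2+a(\delta_w-h)(\delta_z-h)&\ge a\,\delta_w\delta_z-\frac{a^2(\delta_w+\delta_z)^2}{4(1+a)}\\&\ge\rho\,\bar u_w\bar u_z\,\delta_w\delta_z-CK^2\rho^2(\delta_w^2+\delta_z^2).\end{aligned}$$
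Positive semidefiniteness gives
$$\sum_{w\ne z}\rho_{wz}\bar u_w\bar u_z\delta_w\delta_z\ge-\sum_w\rho_{ww}\bar u_w^2\delta_w^2 .$$
By (A.8), the sum over pairs in (A.7) is therefore at least $-CK^2\epsilon\sum_w\delta_w^2$. Since $K^2\epsilon=128/C_0$, it is at least $-\frac14\sum_w\delta_w^2$. $\square$

### A.3 Proof of Theorem 5.1

In the first step, we prove a spectral gap for the modified posterior $\pi_1$. In the second, we compare $\pi_1$ with $\pi$. In the last, we compare the corresponding MH chains.

**Step 1.** Let
$$\operatorname{gap}(t)=\inf_g\ \mathcal E_t(g)/\operatorname{Var}_{\pi_t}(g),$$
where $g$ ranges over nonconstant square-integrable functions. We claim that $\operatorname{gap}(1)\ge1/2$.

By Lemma A.5, the spectrum of $-L_0$ lies in $\{0\}\cup[1,\infty)$. If $\mathcal E_0(g)=0$, induction on $|\gamma|$ gives $g=g(\emptyset)$ almost everywhere. Hence $\operatorname{gap}(0)\ge1$.

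By Lemma A.1(d), replacing $t$ by $t'$ changes the density of $\pi_t$ and the coefficients $c$ by factors between $e^{-p|t-t'|}$ and $e^{p|t-t'|}$. Since $\operatorname{Var}(g)=\inf_x\mathbb E(g-x)^2$, the function $\operatorname{gap}$ is continuous.

Suppose that $\operatorname{gap}(1)<1/2$. Then $\operatorname{gap}(t)=1/2$ for some $t$, and $1/2$ belongs to the spectrum of the self-adjoint operator $-L_t$. There are therefore unit vectors $g$ for which $\eta=\|Lg+g/2\|$ is arbitrarily small. Put $\tilde g=g1_{\mathcal G}$. For small $\eta$, Lemma A.4(b) gives $\|g-\tilde g\|\le e^{-5K}$. Since $\|L\|\le2e^{4K}$,
$$\|L\tilde g+\tilde g/2\|\le\eta+3e^{-K}\le\|\tilde g\|/100 .$$
It follows that $\|L\tilde g\|^2\le0.51^2\|\tilde g\|^2$ and $\mathcal E_t(\tilde g)\ge0.49\|\tilde g\|^2$. This contradicts Lemma A.5 and proves the claim.

**Step 2.** We have $\pi\propto e^\Delta\pi_1$, where
$$\Delta=\tfrac12\sum_i\big(\omega(\lambda_i)-\log\lambda_i\big)\ge0 .$$
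Every $\lambda_i$ is at least $\|H_*\|^{-1}\ge e^{-K}$. Thus $\Delta\le K\,\#\{i:\lambda_i<1/64\}$. If $\lambda_j<1/64$, then $\Phi_j\ge e^{-\theta j/64}$. Lemma A.4(a) gives
$$\pi_1(\lambda_j<1/64)\le16n^je^{-\theta j/64}.$$
Because $\pi\ge\pi_1/\mathbb E_{\pi_1}e^\Delta$ as measures,
$$d_{\rm TV}(\pi,\pi_1)\le\mathbb E_{\pi_1}e^\Delta-1\le16\sum_{j\ge1}e^{(2K-\theta/64)j}\le e^{-\theta/128}.\tag{A.9}$$

**Step 3.** Take $t=1$. Let $P'$ be the kernel of Algorithm 1 with $r$ in place of $R$. By (A.1), $P'$ is reversible for $\pi_1$. The same calculation shows that $P$ is reversible for $\pi$. The Dirichlet form of $P'$ is
$$\frac14\,\mathbb E\sum_{w\in\gamma}\min\Big\{\frac1{|\gamma|},\frac1{m\,r(\gamma-w,w)}\Big\}[g(\gamma)-g(\gamma-w)]^2\ge\frac{\mathcal E_1(g)}{4p\Lambda}.$$
By Step 1, the lazy kernel $P'$ has spectral gap at least $e^{-4K}/8$. Lemma A.1(d) gives $d\pi_0/d\pi_1\le e^{p/4}$. For $N=\lceil e^{6K}\rceil$, we obtain
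$$d_{\rm TV}(\pi_0P'^N,\pi_1)\le\exp(p/4-e^{2K}/8)\le e^{-\theta}.\tag{A.10}$$

The kernels $P$ and $P'$ agree at every $\gamma$ with $\lambda_1(\gamma)\ge1/64$, because its neighbors have $\lambda_1\ge1/128$. Let $(\gamma_i)$ be the $P'$-chain started from $\pi_0$. We bound the probability that it visits $\{\lambda_1<1/64\}$.

Put $s=|\gamma|$ and $\bar s=\max(s+1,m)$. The operator $4\bar s\,(P'-I)$ has the form (A.2), with
$$b=\min\Big\{\frac{\bar s}m,\frac{\bar s\,r(\gamma,w)}{s+1}\Big\}\ge\frac12,\qquad c=\min\Big\{\frac{\bar s}s,\frac{\bar s}{m\,r(\gamma-w,w)}\Big\}\le2 .$$
Lemma A.2 gives
$$P'\Phi_1\le\Phi_1+\theta n\big(e^{-\theta/32}+1_{\{|\gamma|=p\}}\big).$$
The law of $\gamma_i$ has density at most $e^{p/4}$ with respect to $\pi_1$. By Lemma A.4(a), $\Pr(|\gamma_i|=p)\le e^{-p/4}\le e^{-\theta/32}$. Using the same lemma at $t=0$ for the initial state,
$$\mathbb E\,\Phi_1(\gamma_i)\le(16+2i\theta)\,ne^{-\theta/32}.$$
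Markov's inequality and a union bound yield
$$\Pr\Big(\min_{i\le N}\lambda_1(\gamma_i)<\tfrac1{64}\Big)\le(N+1)(16+2N\theta)\,ne^{-\theta/64}\le e^{-\theta/128}.$$

Couple the two chains so that they agree until this event occurs. With (A.9) and (A.10), this gives
$$d_{\rm TV}(\pi_0P^N,\pi)\le3e^{-\theta/128}\le e^{-K^2}.$$
The distance to stationarity does not increase with $N$, so the bound holds at all later times. $\square$

### A.4 Proof of Theorem 5.2

In this section, constants may depend on $d,k,B$.

**Step 1: leverage.** Fix $J$ and $w$, and put $h=J^{-1/d}\le1$. Choose a polynomial $\chi$ on $\mathbb B^d$ such that $\int_{\mathbb B^d}\chi Q=Q(0)$ for every polynomial $Q$ of degree at most $k$. It exists by the Riesz representation theorem on that finite-dimensional space. Identify $\mathbb B^d$ with the unit ball of $w^\perp$, and define
$$\bar\varphi(x)=\int_{\mathbb B^d}\max\big((w+hz)^\top\tilde x,0\big)^k\chi(z)\,dz .$$
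If $|w^\top\tilde x|>h$, the first factor of the integrand is a polynomial in $z$ of degree at most $k$. Hence $\bar\varphi(x)=\varphi_w(x)$. At all other $x$, both values are $O(h^k)$.

The map $z\mapsto(w+hz)/|w+hz|$ is a diffeomorphism onto a spherical cap, with Jacobian of order $h^d$. By homogeneity of the activation, $\bar\varphi=\int q(z)\varphi_z\,\nu(dz)$ for a function $q$ on $\mathbb S^d$ with $\|q\|^2_{L^2(\nu)}\le Ch^{-d}=CJ$. By (4), the remainder $\zeta=v_w-\int q(z)v_z\,\nu(dz)$ satisfies
$$|\zeta|^2\le C\tau_J^2h^{2k}\cdot nh=C/\log^3n .$$
For any $x\in\mathbb R^n$, Cauchy–Schwarz gives
$$(x^\top v_w)^2\le\big(|\zeta|^2+\|q\|_{L^2(\nu)}^2/m_J\big)\,x^\top H_*x .$$
Taking $x=H_*^{-1}v_w$ proves that $\ell_*\le C/\log^3n$.

**Step 2: part (a).** Set $K=(d+2k+2)\log n$. Step 1 gives (C2) for large $n$. Condition (C3) holds because $p=n^2$, $m_J\le n$ and $|y|^2\le n^{3/2}$.

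For (C1), note that $|\varphi_w|\le1$ and $|\varphi_w-\varphi_z|\le k|w-z|$. Hence
$$\|H_*\|\le1+n^{2k+2},\qquad |v_w-v_z|\,|y|\le kJ^{(2k+1)/(2d)}n^{3/4}|w-z| .$$
The second bound gives $1/\kappa\le Cn^{k+1/2+3d/4}\le e^K$. Theorem 5.1 now proves (a).

**Step 3: part (b).** We estimate the marginal likelihood of each $J$ by the standard telescoping product method (Jerrum et al., 1986). For $t\in[0,1]$, replace $(v,y)$ by $(\sqrt t\,v,\sqrt t\,y)$. Condition (C2) is preserved because $I+t(H_*-I)\succeq tH_*$, and (C1) and (C3) are clearly preserved. The bound in (a) therefore applies to the law proportional to $e^{-V_t}\pi_0$, where, with $\Sigma=H_\gamma-I$,
$$V_t(\gamma)=\tfrac t2\,y^\top(I+t\Sigma)^{-1}y+\tfrac12\log\det(I+t\Sigma).$$
Let $Z_J(t)=\int e^{-V_t}d\pi_0$. Then $Z_J(0)=1$, and $\Pi(J\mid\mathcal D^{(n)})\propto\Pi(J)Z_J(1)$. Moreover,
$$0\le\partial_tV_t\le\tfrac12|y|^2+\tfrac12\operatorname{tr}\Sigma\le n^{2k+4}=:N_1 .$$
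Each ratio $Z_J((i+1)/N_1)/Z_J(i/N_1)$ is thus the mean of an explicit $[e^{-1},1]$-valued function under the law at $t=i/N_1$. Estimate this mean from $N_1^2n^{2A+3}$ independent runs of Algorithm 1.

With exact samples, Hoeffding's inequality bounds each error by $n^{-A-1}/N_1$, except with probability $2e^{-2n}$. Using approximate samples adds at most $e^{-\log^2n}$ per run to the failure probability, and there are polynomially many runs. With probability $1-o(n^{-A})$, all the products therefore estimate the numbers $Z_J(1)$ with relative error $O(n^{-A-1})$.

Draw $J$ from the estimated posterior, and draw $\gamma$ by a fresh run of Algorithm 1. Draw the active output weights from their Gaussian conditional law. Assign the active nodes to uniformly random positions, and draw the inactive weights from the prior. The total error is at most $n^{-A}$ for large $n$. Each iteration costs $n^{O(1)}$ operations, which proves (b).

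**Step 4: regularity.** Under (1), $|y|^2=O_P(n)$. There is a constant $C\ge1$, depending on $\mathrm P_X$, such that $\mathrm P_X(|w^\top\tilde x|\le2h)\le Ch$ for all $w$ and $h$. Indeed, if the first $d$ coordinates of $w$ have norm at least $1/2$, the event is a slab of width $O(h)$. Otherwise $|w^\top\tilde x|\ge1/4$ on $\mathbb B^d$, and the event is empty unless $h\ge1/8$.

For $h=J^{-1/d}$ we have $nh\ge\log^3n$. By Chernoff's bound, a given slab contains more than $2Cnh$ points with probability at most $e^{-(\log^3n)/3}$. Take a union bound over $J$ and over an $h$-net of $\mathbb S^d$ with at most $(3n)^{d+1}$ points. This proves (4), with $B=2C$, with probability tending to one. $\square$

## B. Proof of Theorem 4.1

We use the following approximation result. The Hölder case is Corollary 2.4(3) of Yang & Zhou (2023). The variation case is due to Siegel (2023) and is restated as their Lemma 2.3.

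**Lemma B.1.** *For $f_0\in\mathcal F^\beta$ with $0<\beta\le\beta_*$, there is $C$ such that for every $J\ge1$ some $g=\sum_{j\le J}a_j\varphi_{w_j}$ satisfies*
$$\|g-f_0\|_\infty\le CJ^{-\beta/d},\qquad \sum_j|a_j|\le CJ^{(\beta_*-\beta)/d}.$$

For large $n$, choose $J\in\mathcal J$ with $n^{d/(2\beta+d)}\le J<2n^{d/(2\beta+d)}$. Write $m=m_J$ and $\tau=\tau_J$. Inside Euclidean norms and inner products, identify a function with its vector of values at the $X_i$. With $\xi=y-f_0$, the log-likelihood ratio is
$$l(f)=\xi^\top(f-f_0)-\tfrac12|f-f_0|^2 .$$

**Step 1: prior mass.** Split each node of $g$ into copies whose output weights have absolute value at most $\tau$. The resulting width is
$$s_0\le J+CJ^{(\beta_*-\beta)/d}/\tau=J+CJ^{1/2-\beta/d}\sqrt n\log^{3/2}n\le C'J\log^{3/2}n\le m .$$
We have $\Pi(J)\ge e^{-m}$ and $\Pi(s=s_0\mid J)\ge e^{-m}m^{s_0}/s_0!\ge e^{-m}$.

Let $\eta=n^{-k-2}$. Require each active hidden weight to be within $\eta$ of its target, and each active output weight within $\tau\eta$ of its target. The conditional probability is at least $(c\eta^{d+1})^{s_0}\ge e^{-m}$. Since $\tau\le n^k$, these perturbations change the function by $O(1/n)$. Thus
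$$\mathcal B=\{f:\ n\|f-f_0\|_\infty^2\le CJ\}$$
has prior mass at least $e^{-3m}$.

Let $\bar f$ be the prior mean conditional on $\mathcal B$. Given the design, $\xi^\top(\bar f-f_0)$ is centered Gaussian with variance at most $CJ$. By Jensen's inequality, with probability tending to one,
$$\int e^{l(f)}d\Pi\ge\exp\big(-3m+\xi^\top(\bar f-f_0)-CJ\big)\ge e^{-4m}.\tag{B.1}$$

**Step 2: sparsity.** Let $\mathcal S$ be the event that $s\le10m$ and that all active output weights have absolute value at most $n^{k+1}$. For each $J'\in\mathcal J$, the prior mean of $2^s$ given $J'$ is at most $e^{m_{J'}}$. Also $\Pi(J')\le e^{\log^3n-m_{J'}}$ and $\tau_{J'}\le n^k$. Hence
$$\Pi(\mathcal S^c)\le|\mathcal J|\,e^{\log^3n}\,2^{-10m}+2pe^{-n^2/2}\le e^{-5m}.$$
Under (1), the expectation of $\int_{\mathcal S^c}e^{l(f)}d\Pi$ equals $\Pi(\mathcal S^c)$. By (B.1) and Markov's inequality, $\Pi(\mathcal S^c\mid\mathcal D^{(n)})\to0$ in probability. This proves the width bound.

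**Step 3: concentration.** Discretizing the parameters gives a deterministic $1/n$-net $\mathcal C$ of the functions in $\mathcal S$, in the supremum norm, with $\log|\mathcal C|\le Cm\log n$. Put $x_n=m+\log|\mathcal C|$. For $g\in\mathcal C$, the Gaussian moment generating function gives
$$\Pr\big(\xi^\top(g-f_0)>\tfrac14|g-f_0|^2+2x_n\big)\le e^{-x_n}.$$
Also $\sum_i|\xi_i|\le n$ with probability tending to one. By a union bound, with probability tending to one,
$$l(f)\le-\tfrac18|f-f_0|^2+2x_n+2\qquad\text{on }\mathcal S.$$
Together with (B.1) and Step 2, this shows that the posterior probability of $|f-f_0|^2>64x_n$ tends to zero.

For $g\in\mathcal C$, the variables $(g_{[-F,F]}-f_0)^2(X_i)$ lie in $[0,4F^2]$. If their mean is at least $32F^2x_n/n$, Chernoff's bound shows that their average falls below half the mean with probability at most $e^{-x_n}$. Hence, with probability tending to one,
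$$\|g_{[-F,F]}-f_0\|^2_{L^2(\mathrm P_X)}\le\frac{2|g-f_0|^2+32F^2x_n}n\qquad\text{for all }g\in\mathcal C .$$
Approximate $f$ by a member of $\mathcal C$, and use $x_n/n\le C\varepsilon_n^2$. $\square$

## C. Proof of Theorem 6.1

We use the following theorem of Petrank (1994) on bounded three-dimensional matching. Consider $M$ triples on $n$ elements, with each element in at most three triples. For some $\epsilon_0\in(0,1)$, it is NP-hard to distinguish instances with a perfect matching from instances in which every matching covers at most $(1-\epsilon_0)n$ elements.

We may assume that $n$ is large and divisible by three, and that $n/3\le M\le n$. Let $\mathcal W$ be the set of triples, so that $\kappa\ge1/n$. Write $\mathbf 1_w$ for the indicator vector of $w$, and $\mathbf 1$ for an all-ones vector. In each part, we show that if a perfect matching exists, then a posterior sample yields, with probability $1-o(1)$, a matching covering more than $(1-\epsilon_0)n$ elements. A sampler would then imply NP = RP.

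**Part (a).** Fix an integer $a$ with $\delta=a^{-2}\le\epsilon_0/700$. Take a large integer constant $c$, and put $\lambda=c^2/2$. Set
$$v_w=a\mathbf 1_w,\qquad y=ac\,\mathbf 1,\qquad m=M/\lceil e^\lambda\rceil,\qquad p=n^2,\qquad K=2\log n .$$
Then (C1) and (C3) hold, and $\ell_*\le3a^2=:C_1$.

For $x\in\mathbb R^{|\gamma|}$, let $\zeta=\mathbf 1-\sum_{w\in\gamma}x_w\mathbf 1_w$, and define
$$\operatorname{cost}(\gamma)=|\gamma|+\min_x\big(|x|^2+a^2|\zeta|^2\big).$$
The ridge regression identity gives $\frac12y^\top H_\gamma^{-1}y=\lambda(\operatorname{cost}(\gamma)-|\gamma|)$. In (3), an ordered list of $s$ triples has unnormalized prior weight $(m/M)^s/s!$.

The orderings of a perfect matching therefore have total unnormalized posterior weight at least
$$2^{-n/3}(1+3a^2)^{-n/6}e^{-2\lambda n/3}.$$
All lists with cost above $(2/3+\delta)n$ have total weight at most $e^Me^{-\lambda(2/3+\delta)n}$. For $c$ large, their posterior probability is at most $e^{-n}$.

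Suppose that $\operatorname{cost}(\gamma)\le(2/3+\delta)n$, and let $x$ be the minimizer. We have
$$|\gamma|+|x|^2=|x-\mathbf 1|^2+\tfrac23(n-\mathbf 1^\top\zeta),\qquad \tfrac23\mathbf 1^\top\zeta\le\tfrac{a^2}2|\zeta|^2+\tfrac29\delta n .$$
It follows that $|x-\mathbf 1|^2+|\zeta|^2\le2\delta n$.

Call element $i$ *bad* if $|\zeta_i|>1/4$, or if it lies in a node with $|x_w-1|>1/4$. There are at most $96\delta n$ bad elements, and every other element lies in exactly one node of $\gamma$. Delete the nodes that contain a bad element. The remaining nodes form a matching. Every uncovered element is bad or shares a triple with a bad element, so at most $7\cdot96\,\delta n<\epsilon_0n$ elements are uncovered.

**Part (b).** Set
$$v_w=n^{-2}\mathbf 1_w,\qquad y=n^5\mathbf 1,\qquad m=n/3,\qquad p=n^{12},\qquad K=12\log n .$$
Conditions (C1)–(C3) hold, with $\ell_*\le3n^{-4}$.

For $|\gamma|=m$, let $Q=\sum_{w\in\gamma}\mathbf 1_w\mathbf 1_w^\top$. Then $\|Q\|\le\operatorname{tr}Q=n$ and $\mathbf 1^\top Q\mathbf 1=3n$. Expanding $(I+n^{-4}Q)^{-1}$ to second order gives
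$$y^\top H_\gamma^{-1}y=n^{11}-3n^7+n^2\Big(9\Big|\sum_{w\in\gamma}\mathbf 1_w\Big|^2-\vartheta_\gamma\Big),\qquad \vartheta_\gamma=n^{-4}\,\mathbf 1^\top Q^3H_\gamma^{-1}\mathbf 1\in[0,1].$$
Also $0\le\log\det H_\gamma\le1$.

The integer vector $\sum_w\mathbf 1_w$ has coordinate sum $n$. Its squared norm equals $n$ for a perfect matching and is at least $n+2$ otherwise. Every other list of $m$ triples therefore has at most $e^{-8n^2}$ times the weight of a perfect matching. There are at most $n^n$ lists, so the fixed-width posterior returns a perfect matching with probability $1-o(1)$. $\square$
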